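\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\EE{{\mathsf{E}}}
\def\PP{{\mathsf{P}}}
\def\bigO{{\mathcal{O}}}
\def\cV{{\mathcal{V}}}
\def\cC{{\mathcal{C}}}
\def\cK{{\mathcal{K}}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}

\title{Uniform Typicality of the Linear Code\\ Among the LDPC Coset Code Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a binary-input non-symmetric channel, linear low-density parity-check (LDPC)
codes and LDPC coset codes obey different density evolutions. Wang, Kulkarni and
Poor showed that the two evolutions merge as the check degree grows, when the
channel and the number of iterations are fixed. This paper gives a comparison,
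in the less-noisy order, that is uniform in both. Let $k+1\ge3$ be the minimum
check degree and $d+1\ge 2$ the maximum variable degree. On the z-channel, the
two belief propagation thresholds differ by at most $2d/(2^k-1)$. On every
continuous channel family ordered by degradation, the thresholds, measured in
minimum mean-square error, differ by at most $2^{-k/19}$ times a fixed
polynomial in the maximum degrees. Conversely, for all large $k$ we construct
ensembles, with $d$ growing with $k$, whose two z-channel thresholds are provably
different. In these ensembles the parity of the check degree decides which
threshold is larger, and the size of the gap shows that the exponential rate
$2^{-k}$ in the z-channel bound is optimal.
\end{abstract}

\section{Introduction}

Belief propagation (BP) decoding of low-density parity-check (LDPC) codes
\cite{Gallager} is analyzed by density evolution (DE) \cite{RU01,MCT}. If the
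channel is not output-symmetric, there are two ways to proceed. One can draw the
syndrome $\mathbf s$ of the coset code $\{\mathbf x:\mathbf{Hx}=\mathbf s\}$
uniformly at random, which symmetrizes the channel \cite{KMM,HSMP}. Or one can
keep the linear code, $\mathbf s=\mathbf 0$, and use the codeword-averaged DE of
\cite{WKPjournal}. A statistical-mechanics treatment of the linear case is given
in \cite{NSB}. Simulations led to the conjecture in \cite{HSMP} that the two
schemes perform alike.

Wang, Kulkarni and Poor \cite[Theorem~1]{WKP} gave the first theorem in this
direction; see also \cite[Section~VII]{WKPjournal}. They fix the channel, the
variable degrees and the number of iterations, and add $\Delta$ to every check
degree. The two message distributions then approach each other weakly, at rate
$\bigO(\mathsf{const}^\Delta)$ for some $\mathsf{const}<1$. They also state that
the difference of the z-channel thresholds tends to zero, without a rate. We know
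of no sharper comparison of the two evolutions.

That theorem does not reach the regime in which the code is used. A fixed
imperfect channel lies above the threshold once $\Delta$ is large, and both
z-channel thresholds tend to zero anyway. A comparison near the threshold must
allow the channel to vary with the degrees and the number of iterations to be
unbounded. Moreover, the numerical results of \cite{WKP} suggest that the two
thresholds are not exactly equal, but no proof of this was given.

This paper addresses both points. Theorem~\ref{thm:main} compares the two
evolutions for all channels and all iteration numbers, with an explicit
perturbation of the channel. It bounds the z-channel threshold gap by
$2d/(2^k-1)$, where $k+1$ is the minimum check degree and $d+1$ the maximum
variable degree. Theorem~\ref{thm:family} yields a bound for every family ordered
by degradation; it is exponentially small in $k$ whenever the maximum degrees are
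subexponential in $k$. Theorem~\ref{thm:lower} exhibits ensembles, with growing
variable degrees, whose thresholds differ, and shows that the rate $2^{-k}$ is
optimal.

Our tool is the less-noisy order of K\"orner and Marton \cite{KM}, in the
analytic form due to van Dijk \cite{vD} and to Makur and Polyanskiy \cite{MP}.
It is known that the two node operations preserve this order \cite{SW,SR}, and
it has been used to bound BP in \cite{RP,Gu}. We also use the standard moment
expansions for check nodes \cite{MCT} and Khandekar's Bhattacharyya bound
\cite{Khandekar}. The new ingredients are a sharp bound on the asymmetry that can
survive a parity check (Lemma~\ref{lem:check}) and the perturbation arguments of
Appendices~\ref{app:family} and~\ref{app:lower}.

\section{Formulation}

\subsection{Code Ensembles}

Let $\lambda(x)=\sum_{i\ge2}\lambda_ix^{i-1}$ and
$\rho(x)=\sum_{i\ge3}\rho_ix^{i-1}$ be the edge degree polynomials. Throughout,
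\[
k:=d_{c,\min}-1,\quad d:=d_{v,\max}-1,\quad \Lambda:=d_{v,\max}d_{c,\max},\quad
\eta:=\frac1{2^k-1},\quad \epsilon:=(1+\eta)^d-1 .
\]
The syndrome bits are i.i.d.\ with $\EE(-1)^{s_j}=\sigma\in[-1,1]$. Thus
$\sigma=1$ is the linear ensemble and $\sigma=0$ is the coset ensemble. All our
results concern the DE recursions below. For their relation to long finite codes
see \cite{RU01,KMM,WKPjournal}.

\subsection{The Density Evolutions}

We identify a binary-input channel with the law $P$ of $D=\tanh(L/2)$ under a
uniform input, where $L$ is the log-likelihood ratio. Channels are then exactly
the mean-zero laws on $[-1,1]$. Given the input $x$, the law of $D$ is
$(1+(-1)^xD)P(dD)$. The symmetrized channel $\bar P$ is the law of $\pm D$ with
an independent fair sign, and $P$ is symmetric if $P=\bar P$. We write
$m_r(P):=\EE_PD^r$.

The variable node output $P\otimes R$ is the law of $(x+y)/(1+xy)$ under
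$(1+xy)P(dx)R(dy)$. The check node output $P\boxtimes R$ is the law of $xy$ under
$P(dx)R(dy)$. Put $\lambda(Q):=\sum_i\lambda_iQ^{\otimes(i-1)}$. Let
$\rho_\sigma(P)$ be obtained from $\sum_i\rho_iP^{\boxtimes(i-1)}$ by multiplying
$D$ by an independent sign of mean $\sigma$. For symmetric $P$ the sign has no
effect and we write $\rho(P)$. The DE on a channel $W$ is
\begin{equation}\label{eq:DE}
P_\sigma^{(0)}(W)=W,\qquad
P_\sigma^{(l+1)}(W)=W\otimes\lambda\bigl(\rho_\sigma(P_\sigma^{(l)}(W))\bigr).
\end{equation}
For $\sigma=1$ this is the generalized DE of \cite{WKP,WKPjournal}, and
$\bar P_1^{(l)}$ is the averaged density denoted there by
$\langle P^{(l)}\rangle$. For symmetric $P$ define
\[
T_WP:=\bar W\otimes\lambda(\rho(P)).
\]
We have $\overline{\rho_\sigma(P)}=\rho(\bar P)$, and
$\overline{W\otimes R}=\bar W\otimes R$ for symmetric $R$. Hence
$\bar P_0^{(l+1)}=T_W\bar P_0^{(l)}$, which is the coset DE.

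A channel $V$ is degraded from $W$ if and only if $\EE_Vf\le\EE_Wf$ for all
continuous convex $f$. Both node operations preserve degradation and are weakly
continuous. So $P_\sigma^{(l)}(W)$ is monotone in $W$ and improves with $l$, and
$\bar P_\sigma^{(l)}(W)$ converges weakly as $l\to\infty$.

\subsection{Channel Functionals}

For $a\in(-1,1)$ define
\[
M_P(a):=\EE_P\frac{1-D^2}{1+aD},\qquad \psi(a):=(1-a^2)^{-1/2}.
\]
The quantity $(1-a^2)M_P(a)$ is the minimum mean-square error (MMSE) in
estimating $(-1)^X$ when its prior mean is $a$. The pointwise inequality
$M_P\le M_R$ says precisely that $P$ is less noisy than $R$ \cite{vD,MP}.
Revealing the input with probability $t$ multiplies $M_P$ by $1-t$. We also use
\[
v(P):=\EE_P(1-D^2),\qquad B(P):=\EE_P\sqrt{1-D^2},\qquad
S(P):=\EE_P\bigl[\sqrt{1-D^2}\,\artanh^2D\bigr].
\]
Here $v(P)=M_P(0)$ is the MMSE under a uniform input and $B$ is the Bhattacharyya
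parameter. The integrand of $S$ is set to zero at $D=\pm1$. Thus $0\le S\le2$,
and $S$ vanishes exactly on erasure channels. All three functionals are unchanged
by symmetrization. Put
\[
b_\sigma(W):=\lim_{l\to\infty}B(P_\sigma^{(l)}(W)).
\]
We call $W$ \emph{$\sigma$-decodable} if $b_\sigma(W)=0$, which is equivalent to
the message error probability tending to zero.

Finally, define two positive linear operators on functions of $a$:
\[
\cV_Rf(a):=\EE_R\Bigl[\frac{1-D^2}{1+aD}\,f\Bigl(\frac{a+D}{1+aD}\Bigr)\Bigr],\qquad
\cC_Rf(a):=\EE_R\Bigl[\frac{(1-a^2)D^2}{1-a^2D^2}\,f(aD)\Bigr].
\]
In $\cV_R$ the points $D=\pm1$ contribute zero.

\begin{lemma}\label{lem:basic}
The following hold for all channels.
\begin{enumerate}
\item[(a)] $0\le M_P\le1$ and $1-2m_2(P)\le M_P(a)\le1-\frac12(1-a^2)m_2(P)$.
The even part of $M_P$ is $M_{\bar P}$, which is nondecreasing in $|a|$.
\item[(b)] $M_{P\otimes R}=\cV_RM_P$, $\ \cV_R1=M_R\le1$ and $\cV_R\psi=B(R)\psi$.
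\item[(c)] For symmetric $P$ and $R$, $\ 1-M_{P\boxtimes R}=\cC_R(1-M_P)$,
$\ \cC_R1=1-M_R$ and $\cC_R\psi\le(1-M_R)\psi$.
\item[(d)] We have
\[
B(P)=\frac1\pi\int_{\mathbb R} M_P(\tanh h)\sech h\,dh,\qquad
S(P)=\frac1\pi\int_{\mathbb R}\Bigl(h^2-\frac{\pi^2}4\Bigr)M_P(\tanh h)\sech h\,dh .
\]
If $M_P\le M_R+t\psi$ with $t\ge0$, then $B(P)\le B(R)+2\sqrt t$.
\item[(e)] $v\le B\le\sqrt v$, $\ B(P\otimes R)=B(P)B(R)$, and
$B(\rho_\sigma(P))\le1-\rho(1-B(P))\le\rho'(1)B(P)$. For symmetric $R$,
$\ S(P\otimes R)=S(P)B(R)+B(P)S(R)$.
\item[(f)] If $V$ is degraded from $W$ and $\delta=v(V)-v(W)$, then
$M_{\bar V}-M_{\bar W}\ge\delta\psi^{-2}$ and $B(V)-B(W)\ge\delta/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\EE D=0$,
\[
M_P(a)=1-(1-a^2)\,\EE_P\frac{D^2}{1+aD},\qquad
M_{\bar P}(a)=\EE_P\frac{1-D^2}{1-a^2D^2}.
\]
This gives (a). The identities in (b) and (c) follow by substitution, and the
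inequality in (c) follows from $\psi(aD)\le\psi(a)$.

With $D=\tanh z$ we have $M_P(\tanh h)\sech h=\EE_P[\sech z\sech(h+z)]$. The
formulas in (d) follow from $\int\sech h\,dh=\pi$ and
$\int h^2\sech h\,dh=\pi^3/4$. For the last claim of (d), use
$M_P-M_R\le\min(1,t\psi)\le\sqrt{t\psi}$ and $\int\sqrt{\sech h}\,dh\le4\sqrt2$.

The first claim of (e) follows from $1-D^2\le\sqrt{1-D^2}$ and Jensen's
inequality. At a variable node the values of $z$ add and the measures
$\sqrt{1-D^2}\,P(dD)$ multiply, which gives the two product rules. Expanding the
square root gives
\begin{equation}\label{eq:Bseries}
1-B(P)=\sum_{j\ge1}c_jm_{2j}(P),\qquad c_j>0,\quad\sum_jc_j=1 .
\end{equation}
As $m_{2j}(\rho_\sigma(P))=\rho(m_{2j}(P))$, convexity of $\rho$ completes (e).

For (f), the second derivative of $(1-x^2)/(1-a^2x^2)$ is
$-(1-a^2)[(1+ax)^{-3}+(1-ax)^{-3}]\le-2(1-a^2)$, and that of $\sqrt{1-x^2}$ is at
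most $-1$.
\end{proof}

Replacing one input at a time gives, for symmetric $P,P'$ and arbitrary $Q,Q'$,
\begin{align}
M_{\rho(P)}-M_{\rho(P')}&=\sum_i\rho_i\sum_{j=0}^{i-2}
\cC_{P^{\boxtimes j}\boxtimes P'^{\boxtimes(i-2-j)}}(M_P-M_{P'}),\label{eq:telC}\\
M_{W\otimes\lambda(Q)}-M_{W\otimes\lambda(Q')}&=\sum_i\lambda_i\sum_{j=0}^{i-2}
\cV_{W\otimes Q^{\otimes j}\otimes Q'^{\otimes(i-2-j)}}(M_Q-M_{Q'}).\label{eq:telV}
\end{align}
In particular, $T_W$ preserves the less-noisy order, and it is
$\lambda'(1)\rho'(1)$-Lipschitz for the distance $\|M_P-M_{P'}\|_\infty$.

\section{Uniform Typicality of Linear LDPC Codes}

The question of \cite{HSMP,WKP} is how far $1$-decodability can be from
$0$-decodability. Our first theorem shows that changing the syndrome costs no
more than a small perturbation of the channel, however many iterations are run.

\begin{theorem}\label{thm:main}
For all $(\lambda,\rho)$, all channels $W$ and $V$, all $\sigma\in[-1,1]$ and all
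$l\ge0$:
\begin{enumerate}
\item[(i)] If $M_{\bar V}\le(1-\eta)^dM_{\bar W}$, then
$M_{\bar P_0^{(l)}(V)}\le M_{\bar P_\sigma^{(l)}(W)}$.
\item[(ii)] If $(1+\eta)^dM_{\bar W}\le M_{\bar V}$, then
$M_{\bar P_\sigma^{(l)}(W)}\le M_{\bar P_0^{(l)}(V)}$.
\item[(iii)] $\displaystyle
\bigl\|M_{\bar P_\sigma^{(l)}(W)}-M_{\bar P_0^{(l)}(W)}\bigr\|_\infty
\le\epsilon\sum_{i=0}^{l-1}\bigl(\lambda'(1)\rho'(1)\bigr)^i$.
\end{enumerate}
\end{theorem}

The map $P\mapsto M_P$ is injective, by \eqref{eq:series} below, and continuous
on the compact set of channels. So part (iii) recovers the weak convergence in
\cite[Theorem~1]{WKP}, uniformly over channels and with the explicit bound
$\bigO(\Delta^{l-1}2^{-\Delta})$. Parts (i) and (ii) have no dependence on $l$
and therefore control thresholds.

Let $Z(p)$ be the z-channel in which a $1$ is received as a $0$ with probability
$p$. Put $p^*_\sigma:=\sup\{p:Z(p)\text{ is $\sigma$-decodable}\}$.

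\begin{corollary}[Z-channels]\label{cor:z}
For all $(\lambda,\rho)$ and $\sigma$,
\[
|p^*_\sigma-p^*_0|\le\frac{2d}{2^k-1},\qquad
\Bigl|\frac{p^*_\sigma}{p^*_0}-1\Bigr|\le\frac{2d\,\rho'(1)^2}{2^k-1}.
\]
\end{corollary}

The corollary uses the fact that the z-channel has an output that reveals the
input. Without such an output, $M_{\bar W}(a)\to1$ as $a\to1$, and lowering the
noise does not reduce $M_{\bar W}$ by a uniform factor. The next theorem covers
all channels.

\begin{theorem}\label{thm:family}
There is an absolute constant $C$ with the following property. Let $V$ be
degraded from $W$, let $\delta=v(V)-v(W)$, and let $0<\beta\le1$. If
\[
\Lambda^C\eta\le\delta\,\max\{S(W),\delta\}^7\,\beta^{11},
\]
then $b_\sigma(W)\le b_{\sigma'}(V)+\beta$ for all $\sigma,\sigma'\in[-1,1]$.
\end{theorem}

\begin{corollary}[Ordered families]\label{cor:family}
There is an absolute constant $C$ with the following property. Let $V$ be
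degraded from $W$. Suppose that $V$ is $\sigma'$-decodable and $W$ is not
$\sigma$-decodable. Then
\[
v(V)-v(W)\le\Lambda^C2^{-k/19}.
\]
If $\lambda_2=0$, then also
$v(V)-v(W)\le\Lambda^C\min\{2^{-k/8},\,2^{-k}S(W)^{-7}\}$.
\end{corollary}

Consider a family $\{W_t\}$ ordered by degradation, with $v(W_t)$ continuous in
$t$. Taking $W$ and $V$ between the linear and the coset threshold shows that
these thresholds, measured by $v$, differ by at most $\Lambda^C2^{-k/19}$.

Many families attain the full rate $2^{-k}$. Suppose that $\lambda_2=0$ and that,
for some $A\ge1$, every member satisfies $\PP(|L|\le2r)\le Ar$ for all $r>0$.
This includes binary asymmetric channels with crossover probabilities at most
$1/3$, and channels whose log-likelihood ratio has a uniformly bounded density.
Then $B\le Ar+S/r^2$, and $r=B/(2A)$ gives $S\ge B^3/(8A^2)$. A channel that is
not decodable has $B\ge1/\rho'(1)$ by Lemma~\ref{lem:basic}(e). So the threshold
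gap is at most $(A\Lambda)^{C'}2^{-k}$ for an absolute constant $C'$.

The last theorem is a converse.

\begin{theorem}\label{thm:lower}
Fix $0<q<1/100$. Let
\[
\rho(x)=x^k,\qquad \lambda(x)=\alpha x^2+(1-\alpha)x^d,\qquad
\alpha=\frac6{k+1},\qquad d=\Bigl\lceil\Bigl(\frac{1+q}{1-q}\Bigr)^k\Bigr\rceil .
\]
There is $C=C(q)$ such that, for all sufficiently large $k$, the design rate is
at least $1/2$, both $p_1^*$ and $p_0^*$ are within $C(\ln k)/k$ of $q$, and
\[
(-1)^{d_c}\,(p_1^*-p_0^*)\ \ge\ k^{-C}\Bigl(\frac{1+q}2\Bigr)^k,
\qquad\text{where } d_c=k+1 .
\]
\end{theorem}

Hence linear and coset decodability are not equivalent. Furthermore, no bound
$|p_1^*-p_0^*|\le\Lambda^Ac^k$ with fixed $A$ and $c<1/2$ holds for all
ensembles: choose $q$ so small that $c\,((1+q)/(1-q))^A<1/2$.

The corollaries are proved in Appendix~\ref{app:cor}, and
Theorems~\ref{thm:family} and~\ref{thm:lower} in Appendices~\ref{app:family}
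and~\ref{app:lower}. All of them rest on the following lemma and its proof.

\begin{lemma}\label{lem:check}
Let $Q$ be the law of $\xi D_1\cdots D_n$, where $n\ge k$, the factors are
independent, $\xi$ is a sign with any distribution, and each $D_i\in[-1,1]$ has
mean zero. Then
\[
(1-\eta)M_{\bar Q}\le M_Q\le(1+\eta)M_{\bar Q}.
\]
\end{lemma}

\begin{proof}
For any channel $Q$, expand $(1+aD)^{-1}$ and use $m_0=1$ and $m_1=0$. This gives
\begin{equation}\label{eq:series}
M_Q(a)=(1-a^2)\sum_{j\ge1}a^{2j-2}\bigl(1-m_{2j}(Q)+a\,m_{2j+1}(Q)\bigr).
\end{equation}
The series for $M_{\bar Q}$ is the same without the odd moments. It is therefore
enough to show that $|m_{2j+1}(Q)|\le\eta(1-m_{2j}(Q))$ for every $j\ge1$.

Put $\mu_i=\EE D_i^{2j}$ and $o_i=|\EE D_i^{2j+1}|$. Clearly $o_i\le\mu_i$. Since
$D_i$ has mean zero, we also have $o_i=|\EE[D_i(1-D_i^{2j})]|\le1-\mu_i$.
Consequently
\[
1-m_{2j}(Q)=1-\prod_i\mu_i
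=\sum_{\emptyset\ne J\subseteq\{1,\dots,n\}}\ \prod_{i\in J}(1-\mu_i)\prod_{i\notin J}\mu_i
\ \ge\ (2^n-1)\prod_io_i\ \ge\ (2^k-1)\,|m_{2j+1}(Q)| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $P$ be any channel, $Q=\rho_\sigma(P)$ and
$P^{\rm new}=W\otimes\lambda(Q)$. Lemma~\ref{lem:check} applies to $Q$, because
$M$ is linear under mixtures. By Lemma~\ref{lem:basic}(b), for every channel $R$,
\[
(1-\eta)M_{\bar Q\otimes R}\le M_{Q\otimes R}\le(1+\eta)M_{\bar Q\otimes R}.
\]
A variable node has at most $d$ incoming messages. Replace them by $\bar Q$ one
at a time and take even parts. Since
$\overline{W\otimes\lambda(\bar Q)}=T_W\bar P$, we obtain
\begin{equation}\label{eq:onestep}
(1-\eta)^dM_{T_W\bar P}\ \le\ M_{\bar P^{\rm new}}\ \le\ (1+\eta)^dM_{T_W\bar P}.
\end{equation}
As $M\le1$ and $1-(1-\eta)^d\le d\eta\le\epsilon$, it follows that
\begin{equation}\label{eq:additive}
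\|M_{\bar P^{\rm new}}-M_{T_W\bar P}\|_\infty\le\epsilon .
\end{equation}

We prove (ii) by induction on $l$; the case $l=0$ follows from the hypothesis.
Write $P=\bar P_\sigma^{(l)}(W)$ and $P'=\bar P_0^{(l)}(V)$, and assume
$M_P\le M_{P'}$. By \eqref{eq:onestep} and the monotonicity of $T_W$,
\[
M_{\bar P_\sigma^{(l+1)}(W)}\le(1+\eta)^dM_{T_WP'}
=\cV_{\lambda(\rho(P'))}\bigl((1+\eta)^dM_{\bar W}\bigr)
\le\cV_{\lambda(\rho(P'))}M_{\bar V}=M_{\bar P_0^{(l+1)}(V)} .
\]
Part (i) follows in the same way from the left inequality of \eqref{eq:onestep}.
Part (iii) follows from \eqref{eq:additive} and the Lipschitz bound for $T_W$.
\end{proof}

\emph{Remark 1:} For every regular ensemble, both constants in \eqref{eq:onestep}
are best possible. Take $W=P=Z(p)$ and $\sigma=\pm1$. For a symmetric channel,
$M(a)\to\PP(|D|<1)$ as $a\to1$. As $p\to0$, this probability tends to
$\frac12(1-2^{-k})^d$ for $T_W\bar P$. For $\bar P^{\rm new}$ it tends to
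$\frac12$ if $\sigma(-1)^k=-1$, and to $\frac12(1-2^{1-k})^d$ otherwise. The two
ratios are $(1+\eta)^d$ and $(1-\eta)^d$.

\emph{Remark 2:} A comparison that is uniform in $l$ must perturb the channel.
In Theorem~\ref{thm:lower}, $\epsilon$ is exponentially small in $k$. Yet for $p$
between the two thresholds, one evolution converges to the perfect channel while
the other keeps $v\ge2q/(1+q)-o(1)$; see Appendix~\ref{app:lower}.

\emph{Remark 3:} In all four numerical examples of \cite{WKP}, the sign of
$p_1^*-p_0^*$ is $(-1)^{d_{c,\min}}$. This agrees with Theorem~\ref{thm:lower},
although those ensembles are not covered by it. The mechanism is that an even
check degree makes the check messages skewed in the same direction as the
z-channel, and an odd check degree skews them in the opposite direction.

\section{Conclusions}

A parity check with $k$ inputs leaves a relative asymmetry of at most
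$1/(2^k-1)$ in the less-noisy order, and this error can be charged to the channel
at every iteration. When the maximum degrees are subexponential in $k$, the
linear and coset thresholds are therefore exponentially close on every continuous
ordered family. They need not coincide, and on the z-channel the rate $2^{-k}$ is
optimal among bounds polynomial in the maximum degrees.

Two questions remain. We do not expect the exponents $1/19$ and $1/8$ in
Corollary~\ref{cor:family} to be optimal. Also, Theorem~\ref{thm:lower} uses
growing variable degrees, so the exact order of the gap for a fixed $\lambda$ is
not determined here.

\appendix

\section{Proofs of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:z}]
Put $\zeta=\zeta(p):=(1-p)/(1+p)$. The channel $Z(p)$ has mass $(1-p)/2$ at $-1$
and mass $(1+p)/2$ at $\zeta$. So
\[
M_{\bar Z(p)}(a)=\frac{1+p}2\cdot\frac{1-\zeta^2}{1-a^2\zeta^2}.
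\]
The second factor is nondecreasing in $p$. Hence
$M_{\bar Z(p)}\le\frac{1+p}{1+p'}M_{\bar Z(p')}$ for $p\le p'$.

Suppose that $(1+p^*_\sigma)/(1+p^*_0)<(1+\eta)^{-d}$. Choose
$p^*_\sigma<p<p'<p^*_0$ with $(1+p)/(1+p')\le(1+\eta)^{-d}$. By
Theorem~\ref{thm:main}(ii), $Z(p)$ is $\sigma$-decodable, a contradiction. In the
same way, part (i) excludes $(1+p^*_0)/(1+p^*_\sigma)<(1-\eta)^d$. Both
$(1+\eta)^{-d}$ and $(1-\eta)^d$ are at least $1-d\eta$, and $1+p^*\le2$. This
gives the first bound.

By Lemma~\ref{lem:basic}(e),
$B(P^{(l+1)})\le\sqrt p\,\rho'(1)B(P^{(l)})$. So $p_0^*\ge\rho'(1)^{-2}$, which
gives the second bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:family}]
Put $\delta=v(V)-v(W)$. We may assume $\delta\ge4d\eta$, since otherwise all the
bounds hold. Let $U$ be $\bar V$ with the input revealed with probability
$1-(1-\eta)^d$. By Theorem~\ref{thm:main}(i), $U$ is $0$-decodable.

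We use the necessity of the stability condition \cite[Ch.~4]{MCT}: if DE on a
symmetric channel $U$ converges to zero error, then
$\lambda_2\rho'(1)B(U)\le1$. By Lemma~\ref{lem:basic}(f),
\[
B(W)\le(1-\delta/2)B(V)\le(1-\delta/4)(1-\eta)^dB(V)=(1-\delta/4)B(U).
\]
Hence $\lambda_2\rho'(1)B(W)\le1-\delta/4$.

By Lemma~\ref{lem:basic}(e), the number $b=b_\sigma(W)>0$ satisfies
$b\le\lambda_2\rho'(1)B(W)\,b+\rho'(1)^2b^2$. So $b\ge\delta/(4\Lambda^2)$, and
$b\ge\Lambda^{-2}$ if $\lambda_2=0$. The conclusion of Theorem~\ref{thm:family}
is false for $\beta=b/2$, and therefore
\[
\delta\max\{S(W),\delta\}^7(b/2)^{11}<\Lambda^C\eta .
\]
Substituting the two lower bounds on $b$ and enlarging $C$ gives the claims.
\end{proof}

\section{Proof of Theorem~\ref{thm:family}}\label{app:family}

Write $S=S(W)$. By taking $C$ large we may assume $d\eta\le\delta/2$, and then
$\epsilon\le2d\eta$.

\paragraph{The case $S\le\delta$.}
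Since $1-\sech z\le z^2/2$, we have
\[
B(W)\le v(W)+S/2\le v(V)-\delta/2\le(1-\eta)^dv(V).
\]
Let $f(x)=\lambda(1-\rho(1-x))$, which is increasing on $[0,1]$. By
Lemma~\ref{lem:basic}(e),
\[
B(P_\sigma^{(l+1)}(W))\le B(W)\,f\bigl(B(P_\sigma^{(l)}(W))\bigr).
\]
For symmetric $P$ we have $M_P\ge v(P)$, so $v(P\otimes R)\ge v(P)v(R)$. Also
$v(\rho(P))=1-\rho(1-v(P))$. With \eqref{eq:onestep} this gives
\[
v(P_{\sigma'}^{(l+1)}(V))\ge(1-\eta)^dv(V)\,f\bigl(v(P_{\sigma'}^{(l)}(V))\bigr).
\]
By induction, $B(P_\sigma^{(l)}(W))\le v(P_{\sigma'}^{(l)}(V))$ for all $l$.
Since $v\le B$, we get $b_\sigma(W)\le b_{\sigma'}(V)$.

\paragraph{The case $S>\delta$: parameters.}
We may assume $b_\sigma(W)>\beta$. The plan is to trap a $\sigma'$-evolution
between two limits of the $\sigma$-evolution. Degrading the channel provides a
margin when $|a|$ is not too close to $1$, and DE is a contraction when it is.

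Let $\omega=\Lambda^{-n}$, where $n$ is a sufficiently large absolute constant.
In this appendix, $\bigO(\cdot)$ hides a factor $\Lambda^{C_0}$, where $C_0$ is
absolute and does not depend on $n$. Put
\[
c=\frac{S\beta}{16},\qquad u=\omega c,\qquad g=\frac{u\delta\beta^4}8,\qquad
A=u^{-2},\qquad\theta=\omega gu^8 .
\]
Then $\theta A=\omega^8(S\beta/16)^7\delta\beta^4/8$. For $C$ large enough, the
hypothesis of the theorem therefore gives
\begin{equation}\label{eq:params}
\epsilon\le\theta A\le u,\qquad\sqrt\theta\le u\le\beta/2 .
\end{equation}

Let $W_t=(1-t)W+tV$. This family is ordered by degradation, so $b_\sigma(W_t)$ is
nondecreasing in $t$. Divide $[0,1/2]$ into $\lceil1/u\rceil$ equal intervals. On
one of them, say $[t_-,t_+]$, the function $b_\sigma(W_t)$ increases by at most
$u$. From now on $t$ is its midpoint, so that $u/8\le|t-t_\pm|\le u$. Put
\[
T=T_{W_t},\qquad T_\pm=T_{W_{t_\pm}},\qquad
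P_\pm=\lim_{l\to\infty}\bar P_\sigma^{(l)}(W_{t_\pm}),\qquad Q_-=\rho(P_-).
\]
The channel $P_+$ is degraded from $P_-$. Passing to the limit in
\eqref{eq:additive} and in the product rule for $B$ gives
\begin{equation}\label{eq:fixed}
\|M_{P_\pm}-M_{T_\pm P_\pm}\|_\infty\le\epsilon,\qquad
B(T_\pm P_\pm)=B(P_\pm)>\beta,\qquad B(P_+)-B(P_-)\le u .
\end{equation}

\paragraph{Step 1: the margin.}
Let $R=\lambda(\rho(P_\pm))$. It is symmetric, and $B(R)\ge\beta$ by
\eqref{eq:fixed}. By symmetry and Jensen's inequality,
\[
\cV_R\psi^{-2}(a)=\psi^{-2}(a)\,\EE_R\frac{(1-D^2)^2}{(1+aD)^3}
\ge\psi^{-2}(a)\,\EE_R(1-D^2)^2\ge\beta^4\psi^{-2}(a).
\]
We have $M_{TP_\pm}-M_{T_\pm P_\pm}=(t-t_\pm)\,\cV_R(M_{\bar V}-M_{\bar W})$.
Lemma~\ref{lem:basic}(f) and \eqref{eq:fixed} now give
\begin{equation}\label{eq:margin}
M_{TP_-}\ge M_{P_-}+g\psi^{-2}-\epsilon,\qquad
M_{TP_+}\le M_{P_+}-g\psi^{-2}+\epsilon .
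\end{equation}

\paragraph{Step 2: highly reliable messages are subcritical.}
Put
\[
\tau=u^3,\qquad y=P_-(|D|>1-\tau),\qquad
\kappa=B(W_{t_-})\,\lambda'(B(Q_-)).
\]
We claim that
\begin{equation}\label{eq:subcritical}
\kappa\rho'(y)\le1-3c .
\end{equation}

The integrand $F(x)=\sqrt{1-x^2}\artanh^2x$ of $S$ is even, nonnegative, zero at
$\pm1$, and H\"older continuous of order $1/3$ on $[-1,1]$. Hence
$\EE_{P_-}[F(D);|D|>1-\tau]=\bigO(u)$.

Consider a check node with $i-1$ inputs. For each $j$, consider the event that
$|D_j|\le1-\tau$ and all other inputs exceed $1-\tau$ in absolute value. These
$i-1$ events are disjoint, and on the $j$-th one the output $D$ satisfies
$F(D)\ge F(D_j)-\bigO(u)$. Summing over $j$ and averaging over $i$ gives
\[
S(Q_-)\ge\rho'(y)S(P_-)-\bigO(u).
\]
By Lemma~\ref{lem:basic}(e) and $t_-\le1/2$,
\[
S(T_-P_-)=S(W_{t_-})\lambda(B(Q_-))+\kappa S(Q_-)\ge S\beta/2+\kappa S(Q_-).
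\]
By Lemma~\ref{lem:basic}(d) and \eqref{eq:fixed},
$S(P_-)\ge S(T_-P_-)-\bigO(\epsilon)$. Combining the three inequalities,
\[
(1-\kappa\rho'(y))\,S(P_-)\ge8c-\bigO(u)\ge6c .
\]
Since $0\le S(P_-)\le2$, this proves \eqref{eq:subcritical}.

\paragraph{Step 3: contraction.}
Let $\cK$ be the set of symmetric channels $P$ with
\[
M_{P_-}-\theta\psi\le M_P\le M_{P_+}+\theta\psi .
\]
It contains $P_-$ and $P_+$. We claim that, for $P,P'\in\cK$,
\begin{equation}\label{eq:contraction}
M_P-M_{P'}\le\theta\psi\quad\Longrightarrow\quad
M_{TP}-M_{TP'}\le(1-c)\theta\psi+\bigO(\theta A).
\end{equation}

Let $P\in\cK$. By \eqref{eq:telC} and Lemma~\ref{lem:basic}(c),
$M_{\rho(P)}\le M_{\rho(P_+)}+\Lambda\theta\psi$. The even moments of $P_-$
dominate those of $P_+$, so \eqref{eq:Bseries} gives
$B(\rho(P_+))-B(Q_-)\le\rho'(1)u$. By Lemma~\ref{lem:basic}(d),
\begin{equation}\label{eq:Bbound}
B(\rho(P))\le B(Q_-)+\bigO(u).
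\end{equation}

Next, let $R$ be a $\boxtimes$-product of $i\le\Lambda$ members of $\cK$.
Replacing the factors by $P_-$ one at a time gives
$1-M_R\le1-M_{P_-^{\boxtimes i}}+i\theta\psi$. Let $a_1>0$ satisfy $\psi(a_1)=A$.
A product $D$ of $i$ samples from $P_-$ has $|D|\le1-\tau$ except with
probability at most $y^i$. Therefore
\[
1-M_{P_-^{\boxtimes i}}(a_1)=\EE\frac{(1-a_1^2)D^2}{1-a_1^2D^2}
\le y^i+\frac{A^{-2}}\tau=y^i+u .
\]
By \eqref{eq:params} and Lemma~\ref{lem:basic}(a), it follows that
$1-M_R(a)\le y^i+\bigO(u)$ for $|a|\ge a_1$. For $|a|\le a_1$ we have
$\psi\le A$. So Lemma~\ref{lem:basic}(c) gives, for all $a$,
\[
\cC_R\psi\le(y^i+\bigO(u))\psi+A .
\]

Under the hypothesis of \eqref{eq:contraction}, formula \eqref{eq:telC} now
yields
\[
M_{\rho(P)}-M_{\rho(P')}\le(\rho'(y)+\bigO(u))\,\theta\psi+\bigO(\theta A).
\]
Insert this in \eqref{eq:telV}. Use Lemma~\ref{lem:basic}(b), the bound
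\eqref{eq:Bbound} for both $P$ and $P'$, and $B(W_t)\le B(W_{t_-})+u$. The result
is
\[
M_{TP}-M_{TP'}\le(\kappa+\bigO(u))(\rho'(y)+\bigO(u))\,\theta\psi+\bigO(\theta A).
\]
With \eqref{eq:subcritical} and $u=\omega c$, this proves \eqref{eq:contraction}.

\paragraph{Step 4: invariance.}
For all $a$,
\begin{equation}\label{eq:dichotomy}
c\theta\psi+g\psi^{-2}\ge\theta A/\omega .
\end{equation}
Indeed, the first term suffices where $\psi\ge u^{-3}$, and the second suffices
elsewhere.

Let $P\in\cK$, and let $P'$ be symmetric with
$\|M_{P'}-M_{TP}\|_\infty\le\epsilon$. Apply \eqref{eq:contraction} to the pair
$(P_-,P)$. Together with \eqref{eq:margin}, \eqref{eq:params} and
\eqref{eq:dichotomy}, this gives
\[
M_{P_-}-M_{P'}\le M_{TP_-}-M_{TP}-g\psi^{-2}+2\epsilon
\le\theta\psi-(c\theta\psi+g\psi^{-2})+\bigO(\theta A)\le\theta\psi .
\]
The pair $(P,P_+)$ gives $M_{P'}-M_{P_+}\le\theta\psi$ in the same way. Thus
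$P'\in\cK$.

Finally, define $\tilde P^{(0)}=P_-$ and
$\tilde P^{(l+1)}=W_t\otimes\lambda(\rho_{\sigma'}(\tilde P^{(l)}))$. By
\eqref{eq:additive} and the invariance just proved, the symmetrization of every
$\tilde P^{(l)}$ lies in $\cK$. Lemma~\ref{lem:basic}(d) then gives
\[
B(\tilde P^{(l)})\ge B(P_-)-2\sqrt\theta\ge b_\sigma(W)-\beta .
\]
The channel $V$ is degraded from $W_t$, and hence from $\tilde P^{(1)}$. By
induction, $P_{\sigma'}^{(l)}(V)$ is degraded from $\tilde P^{(l+1)}$. Therefore
$b_{\sigma'}(V)\ge b_\sigma(W)-\beta$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In this appendix $k$ is large, and the positive constants $c$, $C$ and those in
$\bigO(\cdot)$ depend only on $q$. They may change from line to line. The design
rate is at least $1-3/((k+1)\alpha)=1/2$.

Put $t_k=(\ln k)/k$ and $\zeta_0=\zeta(q)$, so that $1\le d\zeta_0^k\le2$. We
consider only $p=q+\bigO(t_k)$, and so $q/2\le p\le1/100$. For $W=Z(p)$ and
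$\zeta=\zeta(p)$,
\[
m_2(W)=\zeta,\qquad m_4(W)=\zeta(1-\zeta+\zeta^2),\qquad B(W)=\sqrt p,\qquad
M_W(a)=\frac{2p}{1+a+(1-a)p}.
\]
For $\sigma\in\{0,1\}$ write
\[
P_l=P_\sigma^{(l)}(W),\qquad Q_l=\rho_\sigma(P_l),\qquad x_l=m_2(P_l),\qquad
s_l=d\,m_2(Q_l)=d\,x_l^k .
\]

\paragraph{Step 1: locating the thresholds.}
By Lemma~\ref{lem:basic}(e), $B(Q_l)^d\le\exp(-s_l/2)$ and
\[
B(Q_{l+1})\le\tfrac1{10}\bigl(6B(Q_l)^2+kB(Q_l)^d\bigr).
\]
If $s_l\ge2\ln k$ for some $l$, then $B(Q_{l+1})\le0.7$, and afterwards $B(Q)$ at
least halves at every iteration. So $W$ is decodable in that case.

Next we show that
\begin{equation}\label{eq:x}
\zeta+c\min(s_l,1)\le x_{l+1}\le\zeta+2s_l .
\end{equation}
The upper bound follows from \eqref{eq:telV}, with $Q'$ the useless channel, and
$M_{Q_l}\ge1-2m_2(Q_l)$. For the lower bound put $R=\lambda(Q_l)$. Then
\[
1-x_{l+1}=\cV_WM_R(0)=(1-\zeta)M_R(\zeta)
\le(1-\zeta)\bigl(1-\tfrac12(1-\zeta^2)m_2(R)\bigr),
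\]
and $m_2(R)\ge1-B(R)\ge(1-\alpha)(1-\exp(-s_l/2))$.

Take $C$ large. At $p=q-Ct_k$ we have $s_0\ge k$, so $W$ is decodable. At
$p=q+Ct_k$ we have $d(\zeta+1/k)^k\le1/(2k)$. Then \eqref{eq:x} gives
$x_l\le\zeta+1/k$ for all $l$, so $W$ is not decodable. Both thresholds are thus
$q+\bigO(t_k)$.

Now suppose that $p=q+\bigO(t_k)$ and $W$ is not $\sigma$-decodable. Then
$s_l<2\ln k$ for all $l$, so
$x_l\le\zeta_0(2\ln k)^{1/k}\le\zeta+\bigO(t_k)$. Also
$s_0=d\zeta^k\ge k^{-C}$. By \eqref{eq:x},
\begin{equation}\label{eq:apriori}
s_l=\bigO(t_k)\ \text{ and }\ x_l=\zeta+\bigO(t_k)\ \text{ for all }l,\qquad
x_1-x_0\ge k^{-C}.
\end{equation}

\paragraph{Step 2: the effect of the zero syndrome in one iteration.}
In this step we assume only that $p=q+\bigO(t_k)$ and that $s_j=\bigO(t_k)$ for
$j\le l$. The channel $W$ is degraded from $P_j$, and $6x^2-x^4$ is convex on
$[-1,1]$. With \eqref{eq:x}, this gives
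\begin{equation}\label{eq:m4}
m_4(P_j)\le m_4(W)+6(x_j-\zeta)\le\mu\qquad(j\le l)
\end{equation}
for a constant $\mu<\zeta_0$. In particular, $d\mu^k$ is exponentially small in
$k$. This holds for both values of $\sigma$.

Now let $\sigma=1$, and put $G=M_{\bar P_{l+1}}-M_{T_W\bar P_l}$. We claim that,
for a constant $C_1$,
\begin{equation}\label{eq:forcing}
(-1)^kG(a)\ge\Gamma-Ka^2,\qquad\text{where }\
\Gamma=k^{-C_1}\Bigl(\frac{1+q}2\Bigr)^k,\quad
K=k^{C_1}\Bigl(\frac{1+q}2\Bigr)^k .
\end{equation}

Fix $j\le l$. Let $U$ be a $\otimes$-product of at most $d$ channels, each equal
to $Q_j$ or $\bar Q_j$. Given the input, the output of $U$ has
$\artanh D=\sum_i\artanh D_i$ with independent terms. The law of $D_i$ is
$(1\pm D)Q_j(dD)$ or $(1\pm D)\bar Q_j(dD)$. By \eqref{eq:m4}, the probability
that some $|D_i|$ exceeds $1/k$ is at most $2dk^4\mu^k$.

The truncated terms $1_{\{|D_i|\le1/k\}}\artanh D_i$ are bounded by $2/k$, and
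their second moments sum to $\bigO(s_j)$. Since $Q_j$ has mean zero, their means
sum to $\bigO(s_j+dk^3\mu^k)$. Bernstein's inequality gives, for either input,
\[
\PP_U(|\artanh D|>1)\le\nu:=\exp(-c/t_k).
\]
Note that $\nu$ is smaller than every negative power of $k$.

We have $\artanh\zeta=\frac12\ln(1/p)>2$. Put $w=(1-p)/2$ and
$I=[\tanh1,\ \tanh(2+\frac12\ln(1/q))]$. Every channel $R=W\otimes U$ of the
above form then satisfies
\begin{equation}\label{eq:shape}
R(\{-1\})=w+\bigO(\nu),\qquad R(I)=1-w+\bigO(\nu).
\end{equation}
So does $P_l$, which is either $W$ or a mixture of such channels.

For odd $r$ put $o_r=-m_r(P_l)$. By \eqref{eq:shape},
$o_r=w-\EE_{P_l}[D^r;D\in I]+\bigO(\nu)$ uniformly in $r$. Since $o_1=0$, this
also equals $\EE_{P_l}[D-D^r;D\in I]+\bigO(\nu)$. Consequently
$0<o_r\le w+\bigO(\nu)$ for all odd $r\ge3$. Also $o_{r_0}\ge w-1/k$ for some odd
$r_0=\bigO(\ln k)$. By \eqref{eq:series},
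\[
\Omega(a):=M_{Q_l}(a)-M_{\bar Q_l}(a)
=(-1)^k(1-a^2)\sum_{r=3,5,\dots}o_r^k\,a^{r-2}.
\]
Keeping only the term $r=r_0$ gives $(-1)^k\Omega\ge k^{-C}w^k$ on $I$. For
complex $|a|<1$,
\[
|\Omega(a)|\le2w^k\,\frac{|1-a^2|}{1-|a|^2}.
\]
For every $R$ satisfying \eqref{eq:shape}, it follows that
\[
(-1)^k\,\cV_R\Omega(0)=(-1)^k\,\EE_R[(1-D^2)\Omega(D)]\ge k^{-C}w^k .
\]
The ratio $|1-a^2|/(1-|a|^2)$ is invariant under $a\mapsto(a+D)/(1+aD)$. So
$\cV_R\Omega$ is analytic in the unit disc, and it is $\bigO(w^k)$ both on the
disc $|a|\le1/2$ and on the interval $(-1,1)$.

By \eqref{eq:telV}, $G$ is the even part of a positive combination of such
functions $\cV_R\Omega$, with total weight $\lambda'(1)\in[d/2,d]$. Hence
$(-1)^kG(0)\ge k^{-C}dw^k$. As $G$ is even, the Schwarz lemma gives
$|G(a)-G(0)|=\bigO(dw^ka^2)$ for $|a|\le1/2$. The uniform bound gives the same
for real $|a|\ge1/2$. Finally, $dw^k$ is within a factor $k^C$ of
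$((1+q)/2)^k$. This proves \eqref{eq:forcing}.

\paragraph{Step 3: comparing the two evolutions.}
Put $(\sigma,\sigma')=(1,0)$ if $k$ is odd, and $(\sigma,\sigma')=(0,1)$ if $k$
is even. Take $p\in(p^*_\sigma,p^*_\sigma+1/k)$ and $p'=(1-\Gamma/2)p$. Let
$P_l=P_\sigma^{(l)}(Z(p))$, which satisfies \eqref{eq:apriori}, and let
$P'_l=P_{\sigma'}^{(l)}(Z(p'))$. Since $M_{Z(p)}(a)/p$ is decreasing in $p$, we
have $M_{Z(p)}-M_{Z(p')}\le\Gamma/2$. We prove by induction that
\begin{equation}\label{eq:induction}
M_{\bar P_{l+1}}(a)-M_{\bar P'_l}(a)\le Ka^2\qquad\text{for all }a\text{ and all }l\ge0 .
\end{equation}

For $l=0$, Lemma~\ref{lem:basic}(f) bounds the left side by
$\Gamma/2-(x_1-x_0)(1-a^2)$. This is at most $\Gamma a^2/2$, because
$x_1-x_0\ge k^{-C}\ge\Gamma/2$.

Assume that \eqref{eq:induction} holds up to $l$. Setting $a=0$ gives
$m_2(P'_j)\le x_{j+1}$ for $j\le l$. So Step~2 applies to both $P_{l+1}$ and
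$P'_l$. The operator $\cC_R$ maps the function $a^2$ to a function bounded by
$m_4(R)$. By \eqref{eq:telC} and \eqref{eq:m4},
\[
M_{\rho(\bar P_{l+1})}-M_{\rho(\bar P'_l)}\le k\mu^{k-1}K .
\]
Then \eqref{eq:telV} and $\cV_R1\le1$ give
\[
M_{T_{Z(p)}\bar P_{l+1}}-M_{T_{Z(p')}\bar P'_l}\le dk\mu^{k-1}K+\Gamma/2\le\Gamma ,
\]
because $d\mu^k$ is exponentially small and $K/\Gamma$ is polynomial in $k$.

The coset evolution follows $T$ exactly, and the linear evolution differs from it
by $G$. If $k$ is odd, the unprimed evolution is linear and $G\le Ka^2-\Gamma$.
If $k$ is even, the primed evolution is linear and $-G\le Ka^2-\Gamma$. In both
cases \eqref{eq:induction} follows for $l+1$.

By \eqref{eq:induction} and \eqref{eq:apriori},
$v(P'_l)\ge1-x_{l+1}\ge1-\zeta-\bigO(t_k)>0$ for all $l$. So $Z(p')$ is not
$\sigma'$-decodable. Letting $p$ decrease to $p^*_\sigma$ gives
\[
p^*_\sigma-p^*_{\sigma'}\ge p^*_\sigma\,\Gamma/2\ge q\Gamma/4 .
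\]
Since $\sigma=1$ exactly when $d_c=k+1$ is even, the theorem follows. \qed

\end{document}
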